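# Shadow Chains and Sample Complexity Guarantees for Revenue Management with Unknown Markov-Modulated Demands

Claude

*Autonomous unpublished manuscript*

Performance guarantees for revenue management with Markov-modulated demands usually take the law of the modulating Markov chain as given. Over $K$ stages, this law involves $K$ transition matrices, and learning it in total variation takes a number of past selling seasons that is linear in $K$. We show that near-optimal decisions need only logarithmically many seasons. We assume that the Markov chain is exogenous and observed, and that each state that can occur in a stage has probability at least $\epsilon$. We assume neither mixing nor stationarity. If the request probabilities in each state are known, then $O(\epsilon^{-3}\delta^{-2}\log\frac{K}{\epsilon\delta})$ independent past seasons yield a policy that earns, in expectation over the data, a $1-\delta$ fraction of the optimal total expected revenue, for arbitrary networks, capacities and fares. For small fixed $\epsilon$, small $\delta$ and $K\ge 1/\delta$, we give a matching lower bound of $\Omega(\delta^{-2}\log K)$. The upper bound follows from a polynomial-time reduction. We convert the live trajectory, online, into an exact trajectory of the estimated Markov chain, so that any policy designed for the estimated model retains nearly all of its nominal revenue. The fraction $1-\delta$ requires solving the estimated model optimally, whereas an approximation algorithm keeps its own guarantee up to $\delta$. Lastly, if the capacities are at least of order $\delta^{-2}$ times a logarithmic factor, then polylogarithmically many seasons suffice for fixed $\epsilon$ and $\delta$ even when the request probabilities are unknown.

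## 1. Introduction

Markov-modulated demands allow a revenue management model to capture demands that are dependent over time and highly variable. The selling horizon consists of $K$ stages, and the state of a Markov chain determines the distribution of the requests in each stage. Li et al. (2025) develop history-dependent fluid approximations for this model and Jiang (2023) develops a bid price policy. Both papers take the transition matrices as input and allow a different matrix in each stage. A firm has to estimate these matrices from past seasons, such as earlier departures of the same flights. Each season contributes only one transition to each matrix, and the errors in the $K$ matrices accumulate. Even with independent stages, learning the law of a trajectory to constant total variation distance takes order $K$ seasons.

The difficulty is most visible when the Markov chain mixes slowly, which is also when the total demand is most variable. Consider a Markov chain with two equally likely states that switches state with probability $1/K$ in each stage. The coming season has a switch with constant probability. If we have far fewer than $K$ past seasons, then this switch very likely occurs in a stage where no past season had one. The live trajectory then has probability zero under the estimated Markov chain, so a guarantee proved for the estimated model says nothing about it.

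In this paper, we ask how many past seasons a firm needs to compete with the optimal policy that knows the Markov chain. We also ask whether the existing policies for known Markov chains can be used with so little data.

**Main Contributions:** Our positive results assume that the Markov chain is exogenous and observed, that each state that can occur in a stage has probability at least $\epsilon$, and that the seasons are independent and identically distributed. Revenues are in expectation over the past seasons as well as the live season.

*Shadow Chain:* We construct, online and without knowing the true transition matrices, a process that has exactly the law of the estimated Markov chain. Outside an event of small probability, this process equals the live state with probability at least $1-\delta$, conditional on its own entire history. Because of the conditioning, we can transfer the revenue of any history-dependent policy from the estimated model to the live season.

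*Data-Driven Policy with a Performance Guarantee:* Suppose that the request probabilities in each state are known. Using $O(\epsilon^{-3}\delta^{-2}\log\frac{K}{\epsilon\delta})$ seasons, we turn any algorithm with performance guarantee $\rho$ for known Markov chains into a data-driven policy with guarantee $\rho-2\delta$. The number of seasons does not depend on the mixing time, network, capacities, fares or number of time periods in a stage. The additional computation takes polynomial time. Exact dynamic programming, which is not efficient in general, gives $\rho=1$.

*Unknown Request Probabilities:* When the capacities are at least of order $\delta^{-2}$ times a logarithmic factor, we obtain a guarantee of $\rho-8\delta$ without knowing the request probabilities. For fixed $\epsilon$ and $\delta$, the number of seasons is polylogarithmic in the numbers of resources and time periods. It does not depend on the number of products.

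*Lower Bounds:* For small $\epsilon$ and $\delta$, a guarantee of $1-\delta$ on all instances requires $\Omega(\epsilon^{-1}\delta^{-2}(\log K+\epsilon^{-1}))$ seasons. Thus, with known request probabilities, fixed $\epsilon$ and $K\ge1/\delta$, the sample complexity is $\Theta(\delta^{-2}\log K)$. If the states are hidden, then order $K$ seasons are necessary.

**Related Literature:** Bai et al. (2023) and Li et al. (2024) give asymptotically tight fluid approximations for particular models of high-variance and dependent demands. Li et al. (2025) introduce the model that we use and give an asymptotically optimal policy under our assumptions together with a Doeblin mixing condition. Jiang (2023) obtains a guarantee of $1/(1+L)$ for every Markov chain when each product uses at most $L$ resources. These papers assume a known demand model. Cetin et al. (2025) obtain additive guarantees under general correlations, but they need a simulator that can be restarted from any history, which past seasons do not provide.

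The closest work on sample complexity assumes independent customers. For optimal stopping with bounded values, Jin et al. (2024) obtain an additive guarantee from a number of samples that does not depend on the horizon. They also show that order of the horizon many samples are necessary under general correlations. For online resource allocation with large capacities, Ghuge et al. (2025) obtain a multiplicative guarantee from a single sample of each customer. Wan et al. (2024), Liang et al. (2026) and Maran et al. (2026) study learning in decision processes with exogenous states, and give additive regret bounds that grow polynomially with the horizon. We are not aware of an earlier result that gives a $1-\delta$ guarantee under a non-stationary Markov chain, without mixing, from a sublinear number of seasons.

We build on several known ideas. Placing a live observation among independent samples is the device behind the replica-surrogate reduction of Hartline et al. (2015). Generating one Markov chain from another while tracking a conditional law follows Diaconis and Fill (1990). Their construction needs an exact intertwining relation between the two chains, which we do not have. Summing estimation errors as a martingale with bounded total variance appears in Jin et al. (2024), and the total variance bound goes back at least to Azar et al. (2013). In Section 6, we adapt the exponential pricing method of Ghuge et al. (2025).

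**Outline:** Section 2 describes the model and the data. Section 3 constructs the shadow chain. Section 4 gives the data-driven policy and Section 5 proves its guarantee. Section 6 treats unknown request probabilities, Section 7 gives lower bounds and Section 8 concludes.

## 2. Problem Formulation

We follow the notation of Li et al. (2025). Each resource $i\in\mathcal L$ has an integer capacity $c_i\ge1$, and $c_{\min}=\min_i c_i$. Each product $j\in\mathcal J$ has a fare $f_j\ge0$ and uses $a_{ij}\in\{0,1\}$ units of resource $i$, and $L=\max_j\sum_i a_{ij}$. A season has $K$ stages, each with $T$ time periods. The state $X_k\in\mathcal X_k$ is revealed at the start of stage $k$. The states form a Markov chain that is unaffected by our decisions, with transition matrices $P_k(s,q)=\mathbb P\{X_{k+1}=q\mid X_k=s\}$. We add a stage $0$ with a single state and no requests, so that $P_0$ gives the law of $X_1$.

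Given the states, the requests at different time periods are independent. Time period $t$ of stage $k$ brings at most one request, which is for product $j$ with probability $\lambda^t_{jk}(X_k)$. A policy accepts or rejects each request on arrival, subject to the capacities, and may use the entire history and randomization. We write $\mathsf{opt}$ for the largest total expected revenue of a policy that knows all of the problem data.

Distributions are row vectors, $e_s$ is the point mass at $s$ and $\pi_k$ is the law of $X_k$. We assume that $\pi_k(s)\ge\epsilon$ for all $k$ and $s\in\mathcal X_k$, which implies $|\mathcal X_k|\le1/\epsilon$. Let $b_k(s)$ be the optimal expected revenue from stage $k$ alone, in state $s$ and with full capacities. A policy may sell only in one stage, or only at one time period, so

$$b_k(s)\le\frac{\mathsf{opt}}{\epsilon}\qquad\text{and}\qquad\sum_{s\in\mathcal X_k}\sum_{j\in\mathcal J}f_j\,\lambda^t_{jk}(s)\le\frac{\mathsf{opt}}{\epsilon}.\tag{1}$$

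The firm knows the resources, the products, the sets $\mathcal X_k$ and $\epsilon$, but not the transition matrices. Until Section 6, it also knows the request probabilities. It has $N$ past seasons, each listing all states and all requests. The past seasons and the live season are independent and identically distributed. A *data-driven policy* uses the past seasons to make decisions in the live season.

It is convenient to generate the past seasons as follows. A *record* for the pair $(k,s)$ consists of the requests of stage $k$ in state $s$ and, if $k<K$, an independent next state drawn from $P_k(s,\cdot)$. Each pair has an infinite sequence of records, and all records are independent. We generate the past seasons one after another, using the first unused record of a pair whenever a season visits it. The resulting seasons have the correct joint law, and the $h$-th visit to a pair reveals its $h$-th record. The next lemma allows us to work with a fixed number of records for each pair.

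**Lemma 2.1 (Enough Records)** *A policy that reads only the first $n'$ records of each pair can be implemented with $N\ge2n'/\epsilon$ past seasons, with a loss of at most $\frac K\epsilon e^{-n'/4}\,\mathsf{opt}$ in total expected revenue.*

*Proof:* We follow the policy if each pair is visited at least $n'$ times and reject all requests otherwise. The number of visits to a pair is binomial with mean at least $2n'$, so it is below $n'$ with probability at most $e^{-n'/4}$ by the Chernoff bound. Stage $0$ is always visited and there are at most $K/\epsilon$ other pairs. The event of a shortage depends only on the records. Given the records, the original policy is an ordinary policy for the live season, so its conditional expected revenue is at most $\mathsf{opt}$. ■

## 3. Shadow Chain

Fix $\delta\in(0,\frac12]$ and a positive integer $n$. An *empirical version* of $P_k$ is a random matrix with independent rows, where row $s$ is the empirical distribution of $n$ independent draws from $P_k(s,\cdot)$. We use the next states in records $1,\ldots,n$ to form empirical versions $\widehat P=(\widehat P_0,\ldots,\widehat P_{K-1})$. These matrices define the *estimated Markov chain*.

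We form a second sequence of matrices during the live season. When $X_{k+1}$ is revealed, we take the next states in records $n+1,\ldots,2n$ of each pair $(k,s)$. For the pair $(k,X_k)$ only, we replace the last of these states by $X_{k+1}$. We let $Q_k$ be the matrix of the resulting empirical distributions. After this replacement, the live transition behaves as a draw from $Q_k$, which we know.

The *shadow chain* $\widehat X_0,\ldots,\widehat X_K$ starts at $\widehat X_0=X_0$. Along with it, we maintain a row vector $r_k$ on $\mathcal X_k$, which we call the *reserve*. We set $r_0=\delta\,\pi_0$ and

$$\beta_k=(1-\delta)\,e_{\widehat X_k}+r_k,\qquad w_k=e_{\widehat X_k}\widehat P_k,\qquad r_{k+1}=\beta_kQ_k-(1-\delta)\,w_k.\tag{2}$$

The entries of $r_k$ always add up to $\delta$. Let $\mathcal E_k$ be the event that $r_0,\ldots,r_k$ are all nonnegative. We will see that, on this event, $\beta_k$ is the conditional law of the live state. Thus, the reserve is a probability mass of $\delta$ that absorbs the differences between $Q_k$ and $\widehat P_k$.

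**Transition of the Shadow Chain:**

- After observing $X_{k+1}=x$, compute $Q_k$, $w_k$ and $r_{k+1}$.
- If $\mathcal E_{k+1}$ holds, then set $\widehat X_{k+1}=x$ with probability $\frac{(1-\delta)\,w_k(x)}{(1-\delta)\,w_k(x)+r_{k+1}(x)}$, where $0/0=0$.
- In all remaining cases, draw $\widehat X_{k+1}$ from $w_k$ using fresh randomness.

Let $\mathcal G_k$ be generated by $\widehat P$, $Q_0,\ldots,Q_{k-1}$ and $\widehat X_0,\ldots,\widehat X_k$. It does not include the live states. The next theorem gives the two properties of the shadow chain that we need.

**Theorem 3.1 (Exact Simulation)** *(a) Given $\widehat P$, the matrices $Q_0,\ldots,Q_{K-1}$ are independent empirical versions of $P_0,\ldots,P_{K-1}$. Given $\widehat P$ and these matrices, the shadow chain is a Markov chain with transition matrices $\widehat P$.*

*(b) On $\mathcal E_k$, the law of $X_k$ given $\mathcal G_k$ is $\beta_k$. In particular, $\mathbb P\{X_k=\widehat X_k\mid\mathcal G_k\}\ge1-\delta$ on $\mathcal E_k$.*

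*Proof:* Condition on $\mathcal G_k$ and $X_k$. Records $n+1,\ldots,2n$ of stage $k$ have not been used yet, and $X_{k+1}$ is independent of them with law $P_k(X_k,\cdot)$. Therefore, after the replacement, each row $s$ of $Q_k$ still comes from $n$ independent draws from $P_k(s,\cdot)$. It follows that $Q_k$ is an empirical version of $P_k$ and is independent of $(\mathcal G_k,X_k)$. The $n$ draws in row $X_k$ are exchangeable and one of them is $X_{k+1}$, so

$$\mathbb P\{X_{k+1}=x\mid\mathcal G_k,X_k,Q_k\}=Q_k(X_k,x).\tag{3}$$

We prove (b) by induction. It holds for $k=0$ because there is one state. Suppose that it holds for $k$. Since $Q_k$ is independent of $(\mathcal G_k,X_k)$, the law of $X_k$ given $(\mathcal G_k,Q_k)$ is still $\beta_k$ on $\mathcal E_k$. By (2) and (3), the law of $X_{k+1}$ given $(\mathcal G_k,Q_k)$ is then $\beta_kQ_k=(1-\delta)w_k+r_{k+1}$. The event $\mathcal E_{k+1}$ is determined by $(\mathcal G_k,Q_k)$. On this event, the transition rule yields

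$$\begin{aligned}\mathbb P\{X_{k+1}=x,\ \widehat X_{k+1}=z\mid\mathcal G_k,Q_k\}&=(1-\delta)\,w_k(x)\,\mathbf 1(x=z)+r_{k+1}(x)\,w_k(z)\\&=w_k(z)\,\big[(1-\delta)\,e_z(x)+r_{k+1}(x)\big].\end{aligned}$$

The expression in brackets adds up to one over $x$. Thus, $\widehat X_{k+1}$ has conditional law $w_k$, and the law of $X_{k+1}$ given $\mathcal G_{k+1}$ is $\beta_{k+1}$. This proves (b).

Outside $\mathcal E_{k+1}$, the state $\widehat X_{k+1}$ has conditional law $w_k$ by construction. So in every case, given $\mathcal G_k$, the matrix $Q_k$ is an empirical version of $P_k$, and $\widehat X_{k+1}$ is independent of it with law $\widehat P_k(\widehat X_k,\cdot)$. Multiplying these conditional laws over $k$ gives (a). ■

## 4. Data-Driven Policy from the Shadow Chain

A *planner* is any rule that takes a fully specified instance and returns a policy for it. A planner has *guarantee* $\rho\in[0,1]$ if, on every instance, its policy earns at least a $\rho$ fraction of the optimal total expected revenue. The *estimated instance* is the true instance with the transition matrices replaced by $\widehat P$. We write $\widehat R$ for the total expected revenue of the planner's policy in the estimated instance.

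**Data-Driven Policy:**

- Apply the planner to the estimated instance. Run its policy in a virtual system that has its own copy of the capacities and is in state $\widehat X_k$ in stage $k$.
- If $\widehat X_k=X_k$, then pass the live requests of stage $k$ to the virtual system and copy its decisions.
- If $\widehat X_k\ne X_k$, then reject the live requests of stage $k$, and give the virtual system simulated requests with probabilities $\lambda^t_{jk}(\widehat X_k)$.

The live sales are a subset of the virtual sales, so this policy respects the capacities. We choose

$$\Lambda=\log\frac{2K}{\epsilon\,\delta},\qquad n=\Big\lceil\frac{16\,\Lambda}{\epsilon^2\delta^2}\Big\rceil.\tag{4}$$

The next theorem is our main result.

**Theorem 4.1 (Performance of Data-Driven Policy)** *Suppose that $\pi_k(s)\ge\epsilon$ for all $k$ and $s\in\mathcal X_k$, that the request probabilities are known, and that $\delta\in(0,\frac12]$. With $N\ge4n/\epsilon$ past seasons, for every planner, the total expected revenue $\mathsf{REV}$ of the data-driven policy satisfies*

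$$\mathsf{REV}\ \ge\ (1-\delta)\,\mathbb E\{\widehat R\}-\delta^2\,\mathsf{opt}.$$

*If the planner has guarantee $\rho$, then $\mathsf{REV}\ge(\rho-2\delta)\,\mathsf{opt}$.*

We give the proof in the next section. The required number of seasons is $O(\epsilon^{-3}\delta^{-2}\log\frac K{\epsilon\delta})$. The first inequality places no restriction on how the planner uses $\widehat P$. Even a policy that is tuned to the noise in the estimates retains nearly all of its nominal revenue on average.

Exact dynamic programming gives a guarantee of $1-2\delta$. Jiang (2023) gives a polynomial-time planner with guarantee $1/(1+L)$, so we obtain a polynomial-time data-driven policy with guarantee $1/(1+L)-2\delta$. In his model, the state determines the request. In that case, one record for each pair reveals the request probabilities, so the firm need not know them in advance. The proof uses the capacities only through the fact that a subset of a feasible set of sales is feasible. Therefore, Theorem 4.1 also holds under any other constraint with this property, such as a matroid constraint.

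The policies from history-dependent fluid approximations need an additional argument, because their guarantee holds only for some Markov chains. Suppose that all stages have the same state space, that every state has probability at least $\epsilon$, and that any two rows of each transition matrix are within total variation distance $1-\alpha$. Under these conditions, Theorem 4.1 in Li et al. (2025) shows that the policy from the fluid approximation with $\theta$ stages of history has guarantee

$$\rho^\theta(\epsilon,\alpha)=1-\frac{\sqrt{4\,(\nu+c_{\min})\log c_{\min}}}{c_{\min}}-\frac L{c_{\min}},\qquad\nu=\frac{32\,T}{\epsilon^2\alpha^2}\min\{(K-\theta)\,T,\ c_{\min}\}.$$

**Corollary 4.2 (Data-Driven Fluid Approximation)** *In the setting of Theorem 4.1, suppose that the true Markov chain satisfies the conditions above and $\delta\le\alpha$. If the planner uses the policy of Li et al. (2025) tuned for $(\epsilon/2,\alpha/2)$, then $\mathsf{REV}\ge(\rho^\theta(\epsilon/2,\alpha/2)-2\delta)\,\mathsf{opt}$.*

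## 5. Performance Guarantee

We first show that the reserve is unlikely to become negative. We then use Theorem 3.1 to compare the live and virtual revenues.

**Accumulation of the Estimation Errors:**

The reserve receives an error in each stage, and we have no mixing condition to make the old errors decay. However, an error matters for a later state only through its effect on the probability of reaching that state. The variances of these effects have a sum that is bounded independently of $K$. The next lemma uses this observation.

Let $\mathcal F_k$ be generated by $\widehat P_0,\ldots,\widehat P_{k-1}$, $Q_0,\ldots,Q_{k-1}$ and $\widehat X_0,\ldots,\widehat X_k$. By Theorem 3.1(a), the law of $(\widehat X_0,\ldots,\widehat X_k)$ given all of the matrices depends only on $\widehat P_0,\ldots,\widehat P_{k-1}$. Thus, given $\mathcal F_k$, the matrices $\widehat P_k$ and $Q_k$ are independent empirical versions of $P_k$.

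**Lemma 5.1 (Accumulated Error)** *Let $u_k$ and $u'_k$ be $\mathcal F_k$-measurable row vectors on $\mathcal X_k$ with $\ell_1$-norms at most one. Set $D_0=0$ and $D_{k+1}=D_kP_k+u_k(Q_k-P_k)+u'_k(\widehat P_k-P_k)$. Then*

$$\mathbb P\{D_\ell(s)<-\delta\,\pi_\ell(s)\text{ for some }\ell\le K\text{ and }s\in\mathcal X_\ell\}\ \le\ \frac K\epsilon\,e^{-n\epsilon^2\delta^2/8}.$$

*Proof:* Fix $\ell\ge1$ and $s\in\mathcal X_\ell$. For $k\le\ell$, define the column vector $g_k(x)=\mathbb P\{X_\ell=s\mid X_k=x\}$, so that $g_k=P_k\,g_{k+1}$ for $k<\ell$. Unrolling the recursion gives

$$D_\ell(s)=\sum_{k<\ell}\Delta_k,\qquad\Delta_k=\big[u_k(Q_k-P_k)+u'_k(\widehat P_k-P_k)\big]\,g_{k+1}.$$

Let $v_k(x)$ be the variance of $g_{k+1}(X_{k+1})$ given $X_k=x$, and set $\overline v_k=\max_xv_k(x)$. The sequence $g_k(X_k)$ is a martingale that starts at $\pi_\ell(s)$ and ends at $\mathbf 1(X_\ell=s)$. Its increments are orthogonal, so

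$$\epsilon\sum_{k<\ell}\overline v_k\ \le\ \sum_{k<\ell}\sum_{x\in\mathcal X_k}\pi_k(x)\,v_k(x)\ =\ \mathrm{Var}\,\mathbf 1(X_\ell=s)\ \le\ \pi_\ell(s).\tag{5}$$

Given $\mathcal F_k$, the quantity $\Delta_k$ is a sum of independent terms, one for each draw that forms $Q_k$ or $\widehat P_k$. A draw $q$ in row $x$ of $Q_k$ contributes $u_k(x)\,(g_{k+1}(q)-g_k(x))/n$, and the same holds for $\widehat P_k$ with $u'_k$ in place of $u_k$. Each term has mean zero and absolute value at most $1/n$. The variances of the terms add up to $\sum_x(u_k(x)^2+u'_k(x)^2)\,v_k(x)/n\le2\,\overline v_k/n$.

Because $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathbb E\{e^{-\zeta\Delta_k}\mid\mathcal F_k\}\le e^{2\zeta^2\overline v_k/n}$ for $\zeta\in[0,n]$. Applying this inequality successively, and using (5) and the Markov inequality, we obtain

$$\mathbb P\{D_\ell(s)<-\delta\,\pi_\ell(s)\}\ \le\ \exp\Big(\pi_\ell(s)\Big[\frac{2\zeta^2}{n\epsilon}-\zeta\delta\Big]\Big).$$

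For $\zeta=n\epsilon\delta/4$, the right side is $e^{-\pi_\ell(s)\,n\epsilon\delta^2/8}\le e^{-n\epsilon^2\delta^2/8}$. The result follows from a union bound over at most $K/\epsilon$ pairs $(\ell,s)$. ■

**Transfer of the Virtual Revenue:**

The next lemma bounds the revenue that we lose in the stages where the shadow chain differs from the live state.

**Lemma 5.2 (Revenue Transfer)** *If each $\phi_k$ is $\mathcal G_k$-measurable and satisfies $0\le\phi_k\le b$, then*

$$\sum_{k=1}^K\mathbb E\{\phi_k\,\mathbf 1(\widehat X_k=X_k)\}\ \ge\ (1-\delta)\sum_{k=1}^K\mathbb E\{\phi_k\}-\frac{bK^2}\epsilon\,e^{-n\epsilon^2\delta^2/8}.$$

*Proof:* We can write (2) as

$$r_{k+1}=r_kP_k+\beta_k(Q_k-P_k)-(1-\delta)\,e_{\widehat X_k}(\widehat P_k-P_k).$$

Apply Lemma 5.1 with $u_k=\beta_k\mathbf 1(\mathcal E_k)$ and $u'_k=-(1-\delta)\,e_{\widehat X_k}$. These vectors are $\mathcal F_k$-measurable, and $\beta_k$ is a probability vector on $\mathcal E_k$. Since $\pi_{k+1}=\pi_kP_k$, we have $D_{k+1}=r_{k+1}-\delta\,\pi_{k+1}$ on $\mathcal E_k$. Thus, in the first stage $\ell$ where the reserve has a negative entry $r_\ell(s)$, we have $D_\ell(s)<-\delta\,\pi_\ell(s)$. It follows that $\mathbb P\{\mathcal E_K^c\}\le\frac K\epsilon e^{-n\epsilon^2\delta^2/8}$.

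By Theorem 3.1(b), we have

$$\mathbb E\{\phi_k\mathbf 1(\widehat X_k=X_k)\}\ \ge\ (1-\delta)\,\mathbb E\{\phi_k\mathbf 1(\mathcal E_k)\}\ \ge\ (1-\delta)\,\mathbb E\{\phi_k\}-b\,\mathbb P\{\mathcal E_K^c\}.$$

Adding over $k$ completes the proof. ■

**Proof of Theorem 4.1:**

Let $\mathcal H$ be generated by $\mathcal G_K$ and $X_1,\ldots,X_K$. Given $\mathcal H$, the requests in the virtual system are independent with probabilities $\lambda^t_{jk}(\widehat X_k)$, whether they are live or simulated. Let $\phi_k$ be the expected virtual revenue in stage $k$ given $\mathcal H$. Then $\phi_k$ depends only on $\widehat P$ and $\widehat X_1,\ldots,\widehat X_k$. By (1), it satisfies $\phi_k\le b_k(\widehat X_k)\le\mathsf{opt}/\epsilon$. By Theorem 3.1(a), we have $\sum_k\mathbb E\{\phi_k\}=\mathbb E\{\widehat R\}$.

The expected live revenue is $\sum_k\mathbb E\{\phi_k\mathbf 1(\widehat X_k=X_k)\}$. By (4), we have $e^{-n\epsilon^2\delta^2/8}\le e^{-2\Lambda}=\epsilon^2\delta^2/(4K^2)$. Therefore, Lemma 5.2 shows that this revenue is at least $(1-\delta)\,\mathbb E\{\widehat R\}-\frac{\delta^2}4\mathsf{opt}$. The policy reads $2n$ records of each pair, so Lemma 2.1 costs at most $\frac K\epsilon e^{-n/2}\,\mathsf{opt}\le\frac{\delta^2}4\mathsf{opt}$. This proves the first inequality.

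Let $\widehat{\mathsf{opt}}$ be the optimal value of the estimated instance. The matrices $\widehat P_k$ are independent and unbiased, so $\mathbb E\{\prod_k\widehat P_k(s_k,s_{k+1})\}=\prod_kP_k(s_k,s_{k+1})$ for every trajectory. Thus, if we run the true optimal policy in the estimated instance and average over $\widehat P$, then we obtain exactly $\mathsf{opt}$. It follows that

$$\mathbb E\{\widehat{\mathsf{opt}}\}\ \ge\ \mathsf{opt}.\tag{6}$$

A planner with guarantee $\rho$ therefore has $\mathbb E\{\widehat R\}\ge\rho\,\mathsf{opt}$, and $(1-\delta)\rho-\delta^2\ge\rho-2\delta$. ■

**Proof of Corollary 4.2:**

Let $\widehat\pi_k$ be the law of the state in stage $k$ under $\widehat P$. Taking $u_k=0$ and $u'_k=\widehat\pi_k$ in Lemma 5.1 gives $D_k=\widehat\pi_k-\pi_k$. Thus, $\widehat\pi_k(s)\ge\epsilon/2$ for all $k$ and $s$, except with probability $\frac K\epsilon e^{-2\Lambda}$.

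Next, apply the Hoeffding inequality to each of at most $2^{1/\epsilon}$ sets of states. A given row of $\widehat P_k$ is farther than $\alpha/4$ from its mean in total variation with probability at most $2^{1/\epsilon}e^{-n\alpha^2/8}\le(2e^{-2\Lambda})^{1/\epsilon}\le2e^{-2\Lambda}$. Therefore, the estimated Markov chain satisfies the conditions of Li et al. (2025) with $(\epsilon/2,\alpha/2)$, except with probability $\frac{3K}\epsilon e^{-2\Lambda}$.

Write $\rho=\rho^\theta(\epsilon/2,\alpha/2)$, which we may assume to be positive. By (1), we always have $\widehat{\mathsf{opt}}\le K\,\mathsf{opt}/\epsilon$, so (6) yields $\mathbb E\{\widehat R\}\ge\rho\,(1-\frac34\delta^2)\,\mathsf{opt}$. The first inequality in Theorem 4.1 gives $\mathsf{REV}\ge(\rho-\delta-\frac74\delta^2)\,\mathsf{opt}\ge(\rho-2\delta)\,\mathsf{opt}$. ■

## 6. Unknown Request Probabilities

We now suppose that the request probabilities are unknown as well. There may be so many products that most of them never appear in the data, so we do not estimate these probabilities. Instead, we use the shadow chain to estimate how much capacity a good policy would have consumed so far in the live season. We then track this estimate with the exponential prices of Ghuge et al. (2025). Their consumption target is fixed before the season starts, whereas ours depends on the history of the Markov chain.

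Let $m=|\mathcal L|$ and index the $H=KT$ time periods of a season by $\tau$, writing $k(\tau)$ for the stage of time period $\tau$. In this section, we replace (4) by

$$\Lambda=\log\frac{2mH}{\epsilon\,\delta},\qquad n=\Big\lceil\frac{16\,\Lambda}{\epsilon^2\delta^2}\Big\rceil,\qquad M=\Big\lceil\frac{8\,\Lambda^3}{\delta^4}\Big\rceil,\qquad\eta=\frac{4\,\Lambda}\delta.$$

For $h=1,\ldots,M+1$, *table* $h$ lists the requests in record $h$ of every pair. *Instance* $h$ has transition matrices $\widehat P$, and its requests in each stage and state are, deterministically, those in table $h$. Let $F$ be the largest fare in table $M+1$, with $F=0$ if the table has no requests, and set $p_0=HFe^{-2\Lambda}$.

**Data-Driven Pricing Policy:**

- Apply the planner to instances $1,\ldots,M$. Run the resulting policies along the shadow chain, with independent randomization.
- Let $B^h_{i\tau}$ be the fraction of the capacity of resource $i$ that policy $h$ sells through time period $\tau$, counting only the stages with $\widehat X_k=X_k$. Set $\widehat B_{i\tau}=\frac1M\sum_{h=1}^MB^h_{i\tau}$.
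- Let $c_iU_{i\tau}$ be the number of approved live requests through time period $\tau$ that use resource $i$. *Approve* a request for product $j$ at time period $\tau$ if $f_j>\sum_ia_{ij}\,p_{i\tau}$, where
$$p_{i\tau}=\frac{p_0}{c_i}\exp\Big(\eta\,\big[U_{i,\tau-1}-(1-\delta)\,\widehat B_{i,\tau-1}\big]\Big).$$
- Accept a request if it is approved and the remaining capacities allow it.

**Theorem 6.1 (Unknown Request Probabilities)** *Suppose that $\pi_k(s)\ge\epsilon$ for all $k$ and $s\in\mathcal X_k$, that $\delta\in(0,\frac18]$ and that $c_{\min}\ge4\Lambda/\delta^2$. With $N\ge\frac2\epsilon\max\{2n,M+1\}$ past seasons and a planner with guarantee $\rho$, the data-driven pricing policy has total expected revenue at least $(\rho-8\delta)\,\mathsf{opt}$.*

The required number of seasons is $O(\epsilon^{-3}\delta^{-2}\Lambda+\epsilon^{-1}\delta^{-4}\Lambda^3)$. To prove the theorem, we compare the pricing policy with a fluid solution. Let $\mathcal H$ be as in the proof of Theorem 4.1. The tables are independent of $\mathcal H$, because the requests in a record are independent of its next state. Let $\lambda_{j\tau}$ be the probability of a live request for product $j$ at time period $\tau$ given $\mathcal H$. Define

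$$y_{j\tau}=\mathbf 1(\widehat X_{k(\tau)}=X_{k(\tau)})\;\mathbb P\{\text{policy 1 sells product }j\text{ at time period }\tau\mid\mathcal H\},\qquad W=\sum_{\tau,j}f_j\,y_{j\tau}.$$

We have $0\le y_{j\tau}\le\lambda_{j\tau}$. Setting $\overline B_{i\tau}=\sum_{\sigma\le\tau}\sum_ja_{ij}\,y_{j\sigma}/c_i$, we also have $\overline B_{i\tau}=\mathbb E\{B^1_{i\tau}\mid\mathcal H\}$. Let $\mathcal A$ be the event that $|\widehat B_{i\tau}-\overline B_{i\tau}|\le\delta/\eta$ for all $i$ and $\tau$. Let $\mathcal H^+$ be generated by $\mathcal H$, the tables and the decisions of the $M$ policies. It determines $\mathcal A$ and $p_0$. Given $\mathcal H^+$, the live requests are still independent with probabilities $\lambda_{j\tau}$.

**Lemma 6.2 (Tracking the Fluid Solution)** *On $\mathcal A$, the expected total fare of the approved requests given $\mathcal H^+$ is at least $(1-5\delta)\,W-m\,p_0$.*

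*Proof:* Write $\mathbb E_\tau$ for the expectation given $\mathcal H^+$ and the live requests before time period $\tau$. Let $z_j=\lambda_{j\tau}\mathbf 1(f_j>\sum_ia_{ij}p_{i\tau})$, $u_i=\sum_ja_{ij}z_j$ and $v_i=\sum_ja_{ij}y_{j\tau}$. Set $\xi=e^{-2\delta}(1-2\delta)/(1+\delta)$, which lies in $[1-5\delta,1]$. The vector $z$ maximizes $\sum_jx_j\,(f_j-\sum_ia_{ij}p_{i\tau})$ over $0\le x_j\le\lambda_{j\tau}$. Comparing it with $x_j=\xi\,y_{j\tau}$ gives

$$\sum_jf_j\,z_j\ \ge\ \xi\sum_jf_j\,y_{j\tau}+\sum_ip_{i\tau}\,(u_i-\xi\,v_i).\tag{7}$$

Define $\Phi_{i\tau}=p_0\exp(\eta\,[U_{i,\tau-1}-(1-\delta)\overline B_{i,\tau-1}])$. Then $\Phi_{i,\tau+1}=\Phi_{i\tau}\exp(\frac\eta{c_i}[A-(1-\delta)v_i])$, where $A$ is conditionally Bernoulli with mean $u_i$. We have $\eta/c_i\le\delta$ and $\mathbb E_\tau\{(A-(1-\delta)v_i)^2\}\le u_i+v_i$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb E_\tau\{\Phi_{i,\tau+1}\}-\Phi_{i\tau}\ \le\ \frac{\eta\,\Phi_{i\tau}}{c_i}\big[(1+\delta)\,u_i-(1-2\delta)\,v_i\big].$$

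On $\mathcal A$, we have $e^{-\delta}\Phi_{i\tau}\le c_i\,p_{i\tau}\le e^\delta\Phi_{i\tau}$. By the choice of $\xi$, it follows that

$$p_{i\tau}(u_i-\xi v_i)\ \ge\ \frac{\Phi_{i\tau}}{c_i}\big(e^{-\delta}u_i-\xi e^\delta v_i\big)\ \ge\ \frac{e^{-\delta}}{(1+\delta)\,\eta}\big(\mathbb E_\tau\{\Phi_{i,\tau+1}\}-\Phi_{i\tau}\big).$$

We use this inequality in (7), take expectations given $\mathcal H^+$ and add over $\tau$. The differences telescope. The result follows because $\Phi_{i1}=p_0$, $\Phi_{i,H+1}\ge0$ and $\eta\ge1$. ■

**Proof of Theorem 6.1:**

First, we lower bound $\mathbb E\{W\}$. If we average over $\widehat P$ and table 1, then the states and requests in instance 1 have their true joint law. As in (6), the expected optimal value of instance 1 is therefore at least $\mathsf{opt}$. Let $\phi_k$ be the expected revenue of policy 1 in stage $k$ given $\mathcal H$. It depends only on $\widehat P$ and $\widehat X_1,\ldots,\widehat X_k$, and it is at most $T\,\mathsf{opt}/\epsilon$ by (1). By Theorem 3.1(a), we have $\sum_k\mathbb E\{\phi_k\}\ge\rho\,\mathsf{opt}$. Since $W=\sum_k\phi_k\mathbf 1(\widehat X_k=X_k)$, Lemma 5.2 gives $\mathbb E\{W\}\ge((1-\delta)\rho-\frac{\delta^2}4)\,\mathsf{opt}$.

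Second, we lower bound the approved fares. Given $\mathcal H$, the variables $B^1_{i\tau},\ldots,B^M_{i\tau}$ are independent, lie in $[0,1]$ and have mean $\overline B_{i\tau}$. The Hoeffding inequality yields $\mathbb P\{\mathcal A^c\mid\mathcal H\}\le2mHe^{-2M\delta^2/\eta^2}\le2mHe^{-\Lambda}\le\delta$. Since $W$ is $\mathcal H$-measurable, we get $\mathbb E\{W\mathbf 1(\mathcal A)\}\ge(1-\delta)\,\mathbb E\{W\}$. Bounding $F$ by the sum of the fares in its table, (1) gives $\mathbb E\{F\}\le H\,\mathsf{opt}/\epsilon$, so $m\,\mathbb E\{p_0\}\le\frac{\delta^2}4\mathsf{opt}$. By Lemma 6.2, the expected total approved fare is at least $((1-7\delta)\rho-\frac{\delta^2}2)\,\mathsf{opt}$.

Third, we bound the approved fares that we lose for lack of capacity. Let $G$ be the number of live requests with fare above $F$, and set $g=\lceil3\Lambda\rceil$. At each time period, pair the live fare with the fare in table $M+1$ for the live state, counting no request as a fare of zero. Given $\mathcal H$, the pairs are independent, and the two fares in a pair are independent and identically distributed. Condition on the unordered pairs and select the $g$ time periods with the largest maxima, breaking ties by index. (If $H<g$, then $G<g$ always.) If $G\ge g$, then the live fare is strictly the larger one in each selected pair. Hence, $\mathbb P\{G\ge g\}\le2^{-g}\le e^{-2\Lambda}$.

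Suppose that $G<g$. If $c_i>H$, then $U_{iH}<1$. If $c_i\le H$, then $U_{i,\tau-1}\ge1-\delta/2$ implies $p_{i\tau}\ge p_0e^{2\Lambda}/c_i\ge F$, so from then on we approve requests that use resource $i$ only at fares above $F$. Thus, $c_iU_{iH}<(1-\delta/2)\,c_i+1+G\le c_i$, where we use $1+G\le g\le\delta c_i/2$. In both cases, $U_{iH}<1$.

An approved request at time period $\tau$ is lost only if $U_{i,\tau-1}\ge1$ for some $i$. This event has probability at most $e^{-2\Lambda}$, and it is determined by $\mathcal H^+$ and the earlier requests. By (1), the expected lost fare is at most $He^{-2\Lambda}\,\mathsf{opt}/\epsilon\le\frac{\delta^2}4\mathsf{opt}$. Lemma 2.1 costs at most another $\frac{\delta^2}4\mathsf{opt}$. The total expected revenue is therefore at least $((1-7\delta)\rho-\delta^2)\,\mathsf{opt}\ge(\rho-8\delta)\,\mathsf{opt}$. ■

## 7. Lower Bounds on the Number of Seasons

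The next theorem shows that the factors $\log K$ and $\delta^{-2}$ in Theorem 4.1 are necessary, as is a polynomial dependence on $1/\epsilon$.

**Theorem 7.1 (Necessary Number of Seasons)** *Let $K\ge2$, $\epsilon\le\frac15$ and $\delta\le\frac1{16}$. Suppose that a data-driven policy with $N$ past seasons earns at least $(1-\delta)\,\mathsf{opt}$ on every instance with $K$ stages, known request probabilities and state probabilities at least $\epsilon$. Then*

$$N\ \ge\ \max\Big\{\frac{\log(\lfloor K/2\rfloor/4)}{512\,\epsilon\,\delta^2},\ \frac1{8192\,\epsilon^2\delta^2}\Big\}.$$

*Proof:* Both constructions use $T=1$ and unit capacities. Any unused stage has one state and no requests. We use the fact that the relative entropy of a Bernoulli law with mean $a$ with respect to one with mean $b$ is at most $(a-b)^2/(b(1-b))$.

For the first bound, let $d=\lfloor K/2\rfloor$, where we may assume $d>4$. The products are $A_1,\ldots,A_d$ and $B_1,\ldots,B_d$, all with fare one. The products $A_k$ share one resource and the products $B_k$ share another. For each $k\ne\ell$, the products $A_k$ and $B_\ell$ share a further resource. With probability $1-4\epsilon$, the season stays in an idle state with no requests. Otherwise, it is active. In an active season, stage $k\le d$ has a single state and brings a request for $A_k$. Stage $d+k$ is independently high or low, and brings a request for $B_k$ when it is high. It is high with probability $\frac12+4\delta$ if $k=k^*$ and $\frac12$ otherwise, where $k^*$ is unknown. All state probabilities are at least $\epsilon$.

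In an active season, accepting $A_{k^*}$ yields $\frac32+4\delta\le\frac74$. Accepting another $A_k$ yields at most $\frac32$, and accepting none yields at most one. Thus, the policy must accept $A_{k^*}$ with probability at least $\frac12$ in an active season, and the first $d$ live stages carry no information about $k^*$. Let $k^*$ be uniform. Comparing with the law under which all high states have conditional probability $\frac12$, the mutual information between $k^*$ and the past seasons is at most $N\cdot4\epsilon\cdot64\,\delta^2$. The Fano inequality gives $\frac12\log d\le256\,N\epsilon\,\delta^2+\log2$, which is the first bound.

For the second bound, there is one resource. The state $X_1$ is uniform over $\lfloor1/\epsilon\rfloor$ states, and stage 1 brings a request with fare one. Given $X_1=s$, stage 2 is high with probability $2\epsilon\,(1+8\delta\sigma_s)$ and low otherwise, where the signs $\sigma_s\in\{-1,1\}$ are unknown. The high state brings a request with fare $1/(2\epsilon)$. All state probabilities are at least $\epsilon$, and $\mathsf{opt}\le\frac32$. It is optimal to reject the first request exactly when $\sigma_s=1$, and the other decision loses at least $8\delta$.

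For two sign vectors that differ in one entry, the relative entropy between the laws of the past seasons is at most $N\cdot2\epsilon\cdot32\,\epsilon\,(8\delta)^2=4096\,N\epsilon^2\delta^2$. If $N\le1/(8192\,\epsilon^2\delta^2)$, then these laws are within total variation distance $\frac12$ by the Pinsker inequality. Under uniform signs, the policy then makes the wrong decision with probability at least $\frac14$ in each state. Its average loss is at least $2\delta$, which exceeds $\frac32\delta$ and contradicts its guarantee. ■

The next proposition shows that the logarithmic dependence on $K$ requires observing the states. It holds even though a firm that knew the model could recover the states from the requests.

**Proposition 7.2 (Hidden States)** *Suppose that the firm observes only the requests, in both the past seasons and the live season. If $N\le K-5$, then no data-driven policy earns more than $\frac56\,\mathsf{opt}$ on every instance with one resource and $\epsilon=\frac14$.*

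*Proof:* Let $T=1$, let the capacity be one and set $d=K-2$. Fix an unknown $\sigma\in\{0,1\}^d$ with $\sigma_1=1$. In stage $k\le d$, we draw a fair bit $x_k$, the state is $(x_k,\sum_{\ell\le k}\sigma_\ell x_\ell\bmod2)$, and a request with fare zero arrives if $x_k=1$. In the last two stages, the state is the parity $z=\sum_{\ell\le d}\sigma_\ell x_\ell\bmod2$. Stage $d+1$ brings a request with fare one. Stage $d+2$ brings a request with fare two if $z=1$. Each possible state has probability at least $\frac14$, and $\mathsf{opt}=\frac32$.

Let $(\sigma_2,\ldots,\sigma_d)$ be uniform. The live vector $(x_2,\ldots,x_d)$ lies in the span modulo two of the $N$ past vectors with probability at most $2^{N-d+1}\le\frac14$. Otherwise, $z$ is uniform given everything observed through stage $d+1$, so the conditional expected revenue is at most one. The average revenue is therefore at most $\frac34+\frac14\cdot2=\frac54$. ■

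## 8. Conclusions

When the modulating Markov chain is observed and its state probabilities are bounded away from zero, we showed that logarithmically many past seasons can substitute for knowing its transition matrices, without any mixing condition. The reduction works for every planner, so future improvements for known Markov chains carry over to the data-driven setting. Several questions remain open. First, our upper bound has $\epsilon^{-3}$ whereas our lower bound has $\epsilon^{-2}$, and we do not know which exponent is correct. Second, the $\log K$ lower bound uses unit capacities and products that consume many resources, so the dependence on $K$ may disappear when $L$ is fixed or the capacities are large. Third, Section 6 assumes that past seasons list the rejected requests, and it would be useful to handle data that contain only sales.
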